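# A DIRECT PROOF OF STRONG CONVERGENCE FOR A VISCOSITY ISHIKAWA ITERATION IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Su and Wu [Math. J. Okayama Univ. 50 (2008), 113–125] proved strong convergence of a viscosity Ishikawa iteration for nonexpansive self-mappings $T_1,T_2$ of a closed convex subset of a uniformly smooth Banach space. They assume that $F(T_1T_2)=F(T_1)\cap F(T_2)\neq\emptyset$, that the parameter sequences tend to zero and have bounded variation, and that the viscosity parameters are not summable. We give a short self-contained proof. By averaging with the weights of the iteration itself, we obtain the convergence and the variational inequality for the limit from a single estimate. The convergence of the implicit path is not used, and follows as a corollary.

## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and
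$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is the normalized duality mapping. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ stands for its fixed point set. The letter $f$ denotes a *contraction* of $C$ into itself, with Lipschitz constant $1-\delta$, where $0<\delta<1$. For nonexpansive $T$, the contraction principle defines the *implicit path*
$$\xi_t=tf(\xi_t)+(1-t)T\xi_t,\qquad 0<t<1.\tag{1.1}$$

In Hilbert spaces this path was studied by Browder [2] and Halpern [5] for constant $f$, and by Moudafi [10] for general $f$. The corresponding Banach space results are due to Reich and to Xu, respectively.

**Theorem 1.1** (Reich [12], Xu [18]). *If $E$ is uniformly smooth and $T:C\to C$ is nonexpansive with $F(T)\ne\emptyset$, then $\xi_t$ converges strongly, as $t\to0$, to a point $Q(f)\in F(T)$.*

The explicit iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ was treated for constant $f$ by Halpern [5], Wittmann [16], and Shioji and Takahashi [13], and for general $f$ in [10, 18]. Kim and Xu [6] added a Mann step. Qin, Su and Wu [11, Theorem 2.1] then proved strong convergence, under the assumptions recalled in the abstract, of the process
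$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\ y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1.2}$$
The shortest earlier treatment known to us is that of Chancelier [3, Theorem 17], who allows finitely many mappings. As he does, we regard $x_n\mapsto y_n$ as a single nonexpansive mapping.

After showing that $x_n-T_1T_2x_n\to0$, both [11] and [3] need three further stages. They first import Theorem 1.1, whose usual proof combines a minimization argument with a fixed point theorem (see the account in [8, Section 3]). They next use the path to obtain
$$\limsup_n\langle f(Q(f))-Q(f),J(x_n-Q(f))\rangle\le0,$$
which requires comparing $x_n$ with $\xi_t$ and interchanging the limits in $n$ and $t$. Lastly they run a second convergence argument, this time for $\{x_n\}$.

The purpose of this note is to replace these stages by one convergence argument, applied to $\{x_n\}$ itself. Theorem 1.1, the comparison with the path and the interchange of limits are then unnecessary. The idea is to build a generalized limit from the step sizes *before* choosing a candidate for the limit point. This gives inequality (2.4) below for all fixed points at once. One choice of fixed point in (2.4) produces a strong cluster point, and the remaining choices identify it. We have not found this argument in the literature.

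No lemma of [11] is assumed, and the required fixed point theorem is proved below. We take for granted only the contraction principle, Zorn's lemma and ultrafilters, basic facts on weak compactness, and the reflexivity of uniformly smooth spaces [9, Section 1.e].

The space $E$ is *uniformly smooth* if $(\|x+th\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x,h$. For such $x$, every element of $J(x)$ is a subgradient of the norm at $x$. Hence $J$ is single-valued and the limit is $\langle h,J(x)\rangle$. We use the definition in the form
$$\|x+th\|^2=\|x\|^2+2t\langle h,J(x)\rangle+o(t),\quad\text{uniformly for }x,h\text{ in bounded sets}.\tag{1.3}$$
To check this, let $\varepsilon>0$. Squaring and rescaling give $\eta>0$ such that the remainder has modulus at most $\varepsilon\|x\|\|th\|$ when $\|th\|\le\eta\|x\|$. Otherwise its modulus is at most $4\|x\|\|th\|+\|th\|^2\le(4/\eta+1)\|th\|^2$. By (1.3), the function $(x,h)\mapsto\langle h,J(x)\rangle$ is a locally uniform limit of continuous difference quotients, so it is continuous.

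A *generalized limit* is a positive linear functional $\mu$ on the bounded real sequences that extends the ordinary limit. Thus $\liminf b_n\le\mu(b_n)\le\limsup b_n$. Shift invariance is not required. An example is the limit $\lim_{\mathcal U}$ along a free ultrafilter $\mathcal U$ on $\mathbb N$.

Our first lemma is an averaged form of the familiar lemma on recursive inequalities (see Xu [17]), and rests on the same induction. What matters is that $\mu$ does not depend on $\{s_n\}$ or $\{b_n\}$.

**Lemma 1.1.** *Let $\theta_n\in(0,1)$ with $\sum\theta_n=\infty$, and let $\mathcal U$ be a free ultrafilter. There is a generalized limit $\mu$ such that $\lim_{\mathcal U}s_n\le\mu(b_n)$ whenever bounded real sequences $\{s_n\},\{b_n\}$ satisfy*
$$s_{n+1}\le(1-\theta_n)s_n+\theta_n(b_{n+1}+\varepsilon_n)+e_n\tag{1.4}$$
*with $\varepsilon_n\to0$, $e_n\ge0$ and $\sum e_n<\infty$. If moreover $s_n\ge0$ and $b_n=0$ for all $n$, then $s_n\to0$.*

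*Proof.* Define
$$\bar b_0=b_0,\qquad \bar b_{n+1}=(1-\theta_n)\bar b_n+\theta_nb_{n+1},\qquad \mu(b_n)=\lim\nolimits_{\mathcal U}\bar b_n.$$
Each $\bar b_n$ is a fixed convex combination of $b_0,\dots,b_n$, so $\mu$ is linear and positive. Under (1.4), induction on $n\ge m$ gives
$$s_n-\bar b_n\le|s_m-\bar b_m|\prod_{k=m}^{n-1}(1-\theta_k)+\sup_{k\ge m}|\varepsilon_k|+\sum_{k=m}^{n-1}e_k .$$
The product tends to $0$ and $m$ is arbitrary, so $\limsup(s_n-\bar b_n)\le0$. This proves both assertions about $\{s_n\}$. If $b_n\to\ell$, the constant sequence $s_n=\ell$ satisfies (1.4), whence $\ell\le\mu(b_n)$. Applying this to $\{-b_n\}$ as well gives $\mu(b_n)=\ell$. ∎

The second lemma is known in substance. The minimization comes from Reich [12]; see Takahashi and Ueda [14] for Banach limits. We also recall, without a precise reference, its use on explicit iterates with an ordinary Banach limit in work of Y. Song and coauthors. The middle of the proof establishes Baillon's fixed point theorem [1] (see also Turett [15]) by the minimal set method of Kirk [7], Goebel and Karlovitz (see [4]).

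**Lemma 1.2.** *Let $E$ be uniformly smooth, $T:C\to C$ nonexpansive and $\mu$ a generalized limit. If $\{x_n\}\subset C$ is bounded and $x_n-Tx_n\to0$, then some $q\in F(T)$ satisfies*
$$\mu\langle u-q,J(x_n-q)\rangle\le0\qquad\text{for all }u\in C.$$

*Proof.* The function $\varphi(v)=\mu\|x_n-v\|^2$ is convex, continuous and coercive. Also $\varphi(Tv)\le\varphi(v)$, because $\|x_n-Tv\|\le\|x_n-v\|+o(1)$. By reflexivity, its minimizers over $C$ form a nonempty weakly compact convex $T$-invariant set. By Zorn's lemma, this set contains a minimal set $K$ with these properties.

Fix $v_0\in K$, and let $w_n\in K$ be the fixed point of the contraction $v\mapsto(v_0+nTv)/(n+1)$. Then $w_n-Tw_n\to0$. After passing to a subsequence, $w_n$ converges weakly to some $q\in K$. The function $\psi(v)=\mu\|w_n-v\|^2$ has the properties just listed for $\varphi$. By minimality, its minimizers over $K$ fill $K$, so $\psi$ has a constant value $r$ on $K$.

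By (1.3), as $t\downarrow0$ we have, uniformly in $n$ and $v\in K$,
$$\|w_n-v+t(w_n-q)\|^2+\|w_n-v-t(w_n-q)\|^2=2\|w_n-v\|^2+o(t).$$
The first vector equals $(1+t)(w_n-v')$, where $v'=(v+tq)/(1+t)\in K$. The second converges weakly to $q-v$. Applying $\mu$ and the weak lower semicontinuity of the norm, we get
$$(1+t)^2r+\|v-q\|^2\le2r+o(t),\qquad\text{uniformly in }v\in K.$$
Put $v=w_m$ and apply $\mu$ in $m$. Since $\psi(q)=r$, this gives $2tr\le o(t)$, so $r=0$. Hence $\|q-Tq\|^2\le2\psi(q)+2\psi(Tq)=0$.

Finally, $q$ minimizes $\varphi$ over $C$. For $u\in C$, (1.3) therefore gives
$$0\le\varphi(q+t(u-q))-\varphi(q)=-2t\,\mu\langle u-q,J(x_n-q)\rangle+o(t).$$
Divide by $t$ and let $t\downarrow0$. ∎

## 2. Main Results

The following is Theorem 2.1 of [11], with its hypothesis $\beta_n\to0$ relaxed to $\limsup\beta_n<1$.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth Banach space $E$, and let $f:C\to C$ be a contraction. Let $T_1,T_2:C\to C$ be nonexpansive, with*
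$$F:=F(T_1)\cap F(T_2)=F(T_1T_2)\neq\emptyset.$$
*Suppose that $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1]$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\limsup\beta_n<1$ *and* $\gamma_n\to0$;

(iii) $\sum\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\big)<\infty$.

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by (1.2) converges strongly to the unique $q\in F$ such that*
$$\langle q-f(q),J(q-p)\rangle\le0\qquad\text{for all }p\in F.\tag{2.1}$$

*Proof.* Put $T=T_1T_2$ and $\theta_n=\delta\alpha_n$. Since $f$ is $(1-\delta)$-Lipschitz,
$$\langle(x-f(x))-(y-f(y)),J(x-y)\rangle\ge\delta\|x-y\|^2\qquad(x,y\in C).\tag{2.2}$$
If $q,q'\in F$ both solve (2.1), testing each against the other and adding gives $\delta\|q-q'\|^2\le0$. So there is at most one solution.

**First we show that $\{x_n\}$ is bounded and that**
$$x_{n+1}-x_n\to0,\qquad x_{n+1}-y_n\to0,\qquad x_n-Tx_n\to0.\tag{2.3}$$
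Write (1.2) as $y_n=S_nx_n$ and $x_{n+1}=G_nx_n$, where
$$S_n=\beta_nI+(1-\beta_n)T_1\big(\gamma_nI+(1-\gamma_n)T_2\big),\qquad G_n=\alpha_nf+(1-\alpha_n)S_n.$$
The mapping $S_n$ is nonexpansive and fixes each $p\in F$, and $G_n$ is $(1-\theta_n)$-Lipschitz. Thus
$$\|x_{n+1}-p\|\le(1-\theta_n)\|x_n-p\|+\theta_n\|f(p)-p\|/\delta .$$
Hence $\{x_n\}$ is bounded, and with it all the sequences in (1.2). Changing the parameters $\alpha,\beta,\gamma$ one at a time, in this order, bounds $\|G_{n+1}x_n-G_nx_n\|$ by
$$e_n=|\alpha_{n+1}-\alpha_n|\,\|f(x_n)-y_n\|+|\beta_{n+1}-\beta_n|\,\|x_n-T_1z_n\|+|\gamma_{n+1}-\gamma_n|\,\|x_n-T_2x_n\|.$$
Therefore
$$\|x_{n+2}-x_{n+1}\|\le(1-\theta_{n+1})\|x_{n+1}-x_n\|+e_n.$$
As $\sum e_n<\infty$, Lemma 1.1 gives $x_{n+1}-x_n\to0$. Also $x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)\to0$. It follows that $(1-\beta_n)(x_n-T_1z_n)=x_n-y_n\to0$, and by (ii),
$$\|x_n-Tx_n\|\le\|x_n-T_1z_n\|+\gamma_n\|x_n-T_2x_n\|\to0.$$

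**Next we prove the main estimate.** Fix a free ultrafilter $\mathcal U$, and let $\mu$ be the generalized limit that Lemma 1.1 attaches to $\{\theta_n\}$ and $\mathcal U$. Set
$$g_p(x)=\|x-p\|^2-\frac2\delta\langle x-f(x),J(x-p)\rangle .$$
We claim that
$$\lim\nolimits_{\mathcal U}\|x_n-p\|^2\le\mu\big(g_p(x_n)\big)\qquad\text{for every }p\in F.\tag{2.4}$$
Let $s_n=\|x_n-p\|^2$. We have $y_n-p=x_{n+1}-p+\alpha_n(y_n-f(x_n))$. By (2.3), the difference between $y_n-f(x_n)$ and $x_{n+1}-f(x_{n+1})$ tends to $0$. So (1.3) gives
$$s_n\ge\|y_n-p\|^2=s_{n+1}+2\alpha_n\langle x_{n+1}-f(x_{n+1}),J(x_{n+1}-p)\rangle+o(\alpha_n).$$
Since $s_{n+1}-s_n\to0$, this rearranges to
$$s_{n+1}\le(1-\theta_n)s_n+\theta_n\big(g_p(x_{n+1})+o(1)\big),$$
and Lemma 1.1 yields (2.4).

**Finally we apply (2.4) twice.** Lemma 1.2 provides $q\in F(T)=F$ with $\mu\langle f(q)-q,J(x_n-q)\rangle\le0$. By (2.2),
$$g_q(x)\le-\|x-q\|^2+\frac2\delta\langle f(q)-q,J(x-q)\rangle .$$
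Taking $p=q$ in (2.4), we obtain
$$\lim\nolimits_{\mathcal U}\|x_n-q\|^2+\mu\|x_n-q\|^2\le0,$$
so both terms vanish.

Now let $p\in F$ be arbitrary. The function $g_p$ is continuous and is bounded on $\{x_n\}$. So for each $\varepsilon>0$ there is $M$ with
$$|g_p(x_n)-g_p(q)|\le\varepsilon+M\|x_n-q\|^2\qquad\text{for all }n.$$
Hence $\mu(g_p(x_n))=g_p(q)$, and (2.4) becomes $\|q-p\|^2\le g_p(q)$. This is exactly (2.1).

Thus, along every free ultrafilter, $\{x_n\}$ converges in norm to the unique solution $q$ of (2.1). Therefore $x_n\to q$. ∎

The last part of the proof also shows that $q$ is the point called $Q(f)$ in [11]. With $T_2=I$, it reproves Theorem 1.1.

**Corollary 2.2.** *Let $E,C,f,T_1,T_2$ be as in Theorem 2.1. Then the path (1.1) for $T=T_1T_2$ converges strongly, as $t\to0$, to the solution $q\in F$ of (2.1).*

*Proof.* For $p\in F$, (1.1) gives $\|\xi_t-p\|\le\|f(p)-p\|/\delta$. Hence $\xi_t-T\xi_t=t(f(\xi_t)-T\xi_t)\to0$. Moreover,
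$$t\langle\xi_t-f(\xi_t),J(\xi_t-p)\rangle=(1-t)\big(\langle T\xi_t-p,J(\xi_t-p)\rangle-\|\xi_t-p\|^2\big)\le0,$$
so $\|\xi_t-p\|^2\le g_p(\xi_t)$. For any $t_n\to0$, the sequence $\{\xi_{t_n}\}$ therefore satisfies (2.4) with $\mu=\lim_{\mathcal U}$. The last part of the preceding proof used only (2.4), boundedness and $x_n-Tx_n\to0$. It follows that $\xi_{t_n}\to q$. ∎

The next corollary contains Corollaries 2.2 and 2.3 of [11]. Constant $f$ gives the iteration of Kim and Xu [6], and $\beta_n=0$ gives that of Xu [18].

**Corollary 2.3.** *Let $E,C,f$ be as in Theorem 2.1, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Suppose that $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$ satisfy (i)–(iii) with $\gamma_n=0$. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big)$$
*converges strongly to the unique $q\in F(T)$ satisfying (2.1) with $F=F(T)$.*

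*Proof.* Apply Theorem 2.1 with $T_1=T$, $T_2=I$ and $\gamma_n=0$. ∎

## References

[1] J.-B. Baillon, Quelques aspects de la théorie des points fixes dans les espaces de Banach I, Séminaire d'Analyse Fonctionnelle 1978–1979, École Polytechnique, Exp. No. 7.

[2] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.

[3] J.-P. Chancelier, Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces, arXiv:0712.1172.

[4] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[6] T. H. Kim and H. K. Xu, Strong convergence of modified Mann iterations, Nonlinear Anal. 61 (2005), 51–60.

[7] W. A. Kirk, A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly 72 (1965), 1004–1006.

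[8] U. Kohlenbach and A. Sipoş, The finitary content of sunny nonexpansive retractions, arXiv:1812.04940.

[9] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[10] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[11] X. Qin, Y. Su and C. Wu, Strong convergence theorems for nonexpansive mappings by viscosity approximation methods in Banach spaces, Math. J. Okayama Univ. 50 (2008), 113–125.

[12] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[13] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[14] W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, J. Math. Anal. Appl. 104 (1984), 546–553.

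[15] B. Turett, A dual view of a theorem of Baillon, in *Nonlinear Analysis and Applications*, Lecture Notes in Pure and Appl. Math. 80, Dekker, 1982, 279–286.

[16] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.

[17] H. K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. (2) 66 (2002), 240–256.

[18] H. K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
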